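\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of Global Stability for Discrete Time PID Passivity-based Control of Midpoint-Discretized Power Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreschini, He, Ortega, Lu and Li studied an averaged power converter model and its PID passivity-based controller, both discretized by the implicit midpoint rule, with no constraint on the input. They showed that the loop is globally stable for every sampling time and all positive gains, and that under a damping condition the midpoints of the state tend to the set point. Their proof combines two passivity results with a Lyapunov theorem. We prove the same theorem without any of these three steps. Substituting the control law in just one of the two places where the input occurs gives a single equation for the loop, and one inner product then yields both claims. The same equation shows that the implicit loop always has a solution and that, under the damping condition, the converter state itself converges. If in addition the input matrix at the set point has full column rank, the closed-loop state converges exponentially, uniformly on bounded sets of initial conditions.
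\end{abstract}

\section{Introduction}
\label{sec1}

The averaged dynamics of a switching power converter are bilinear, so a PID tuned on a linearized model comes with only a local guarantee. PID passivity-based control (PID-PBC) gives a global one. It rests on the passivity of the incremental converter model, observed in~\cite{SANVER} and used for PI design in~\cite{HERetal}. The continuous time (CT) loop with derivative action is analyzed in~\cite{ZONetal}.

Controllers, however, run in discrete time (DT), and discretization can destroy passivity. Moreschini, He, Ortega, Lu and Li~\cite{MORetal} therefore apply the implicit midpoint rule to both the converter and the PID. Their main result~\cite[Proposition 5.1]{MORetal} states that this DT loop is globally stable and that, under a damping condition, the midpoints of consecutive states converge to the set point. Their proof, the only earlier one we know of, has three stages.
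\begin{enumerate}
\item[\textbf{(S1)}] The DT converter is shown to be shifted passive, by computing the variation of a storage function and splitting the bilinear term~\cite[Proposition 3.1]{MORetal}.
\item[\textbf{(S2)}] The DT PID is shown to be output strictly passive, by computing the variation of a second storage function~\cite[Proposition 4.1]{MORetal}.
\item[\textbf{(S3)}] The two balances are added so that the supply rates cancel, and a DT Lyapunov theorem is applied.
\end{enumerate}

We close the loop before computing any energy. In error coordinates the input occurs twice: inside a skew-symmetric matrix, where its value is irrelevant to the energy, and in a linear term with a constant coefficient. We substitute the PID in the second place only. The derivative gain then becomes added inertia, the proportional gain added resistance, and the integrator a skew-symmetric coupling. Stability can be read from the resulting equation.

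The ingredients are known. The CT form of that equation, for converters with positive definite dissipation and no switching sources, is in Zonetti, Bergna-Diaz, Ortega and Monshizadeh~\cite[Eqs.~(15), (20)]{ZONetal}. There it serves to estimate a cross term, after stability has been obtained from passivity. Our Lyapunov function is, up to a constant factor, the one in~\cite{MORetal} and the function $\mathcal V_0$ of~\cite{ZONetal}. The compatibility of the midpoint rule with quadratic energies is classical~\cite[Sec.~IV.2]{HAILUBWAN}, and is used for port-Hamiltonian systems in~\cite{KAWMORCUC,KOTLEF,MEHMOR}. From these ideas we obtain the following.
\begin{enumerate}
\item[\textbf{C1}] A proof of the whole of~\cite[Proposition 5.1]{MORetal} in which one substitution and one inner product replace (S1)--(S3). It uses no lemma and no cited result.
\item[\textbf{C2}] A proof that the implicit closed-loop equations are solvable at every step, a point not addressed in~\cite{MORetal}, and an example with several solutions.
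\item[\textbf{C3}] A proof that, under the same damping condition, the converter state converges along with its midpoints. The convergence is exponential on bounded sets if the input matrix at the set point has full column rank.
\end{enumerate}
As in the theorem of~\cite{MORetal}, the plant throughout is the midpoint model and its input is unconstrained.

Section~\ref{sec2} sets up the loop and Section~\ref{sec3} contains the entire proof of the stability theorem. The complements C2 and C3 are proved in Section~\ref{sec4} and illustrated in Section~\ref{sec5}. Section~\ref{sec6} concludes.

\medskip
\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$. Positive definite and semidefinite matrices are symmetric, and $|w|_P^2:=w^\top Pw$ for $P>0$. For a sequence $s_k$ with reference value $s^\star$ we write
\[
\tilde s_k:=s_k-s^\star,\qquad \Delta s_k:=s_{k+1}-s_k,\qquad \bar s_k:=\tfrac12(s_{k+1}+s_k).
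\]

\section{Preliminaries}
\label{sec2}

This section contains only definitions, which are those of~\cite{MORetal}.

\subsection{CT converter model}

The state $x\in\R^n$ collects the fluxes and charges, and the input $u\in\R^m$ the duty ratios. The averaged model is
\begin{equation}
\label{model}
\dot x=F(x,u):=\big(J(u)-R\big)Qx+\Big(G_0+\sum_{i=1}^m u_iG_i\Big)E,
\qquad J(u):=J_0+\sum_{i=1}^m u_iJ_i.
\end{equation}
Here $Q>0$, $R\ge0$, $J_i=-J_i^\top$ and $G_i$, for $i=0,\dots,m$, are constant $n\times n$ matrices, and $E\in\R^n$ is constant.

The set point $x^\star$ is an \emph{assignable equilibrium}, that is, $F(x^\star,u^\star)=0$ for some $u^\star$, which we fix. The input matrix at $x^\star$ and the output matrix are
\[
g^\star:=\begin{bmatrix}J_1Qx^\star+G_1E&\cdots&J_mQx^\star+G_mE\end{bmatrix},
\qquad \cC:=(g^\star)^\top Q.
\]

\subsection{Midpoint discretization and the DT PID-PBC}

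Let $\delta>0$ be the sampling time. Put $z_k:=\bar x_k$ and $\tilde z_k:=z_k-x^\star$. The output is $y_k:=\cC z_k$, with error $\tilde y_k=\cC\tilde z_k$. For $m\times m$ gains $K_P>0$, $K_I>0$ and $K_D\ge0$, the closed loop is
\begin{subequations}
\label{loop}
\begin{align}
\Delta x_k&=\delta F(z_k,u_k),\label{plant}\\
\Delta\xi_k&=\delta\,\cC\tilde z_k,\label{integ}\\
u_k&=-K_P\cC\tilde z_k-K_I\bar\xi_k-\tfrac1\delta K_D\cC\Delta x_k.\label{pid}
\end{align}
\end{subequations}
These equations are implicit. A \emph{solution} is any sequence $(x_k,\xi_k,u_k)_{k\ge0}$ that satisfies them. With $\xi^\star:=-K_I^{-1}u^\star$, the constant sequence $(x^\star,\xi^\star,u^\star)$ is a solution. The equilibrium $(x^\star,\xi^\star)$ is \emph{globally stable} if it is Lyapunov stable and all solutions are bounded.

Finally, put $R_d:=R+g^\star K_P(g^\star)^\top\ge0$. The \emph{damping injection assumption} is
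\begin{equation}
\label{damp}
R_d>\alpha I_n\quad\text{for some }\alpha>0.
\end{equation}

\section{Closed-Loop Stability}
\label{sec3}

We now prove the main result of~\cite{MORetal}.

\begin{proposition}
\label{main}
Consider the loop~\eqref{loop} with any $\delta>0$, $K_P>0$, $K_I>0$ and $K_D\ge0$.
\begin{enumerate}
\item[\textbf{(i)}] The equilibrium $(x^\star,\xi^\star)$ is globally stable.
\item[\textbf{(ii)}] If~\eqref{damp} holds, then $z_k\to x^\star$ along every solution.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{model}, $F(z,u)-F(x^\star,u)=(J(u)-R)Q(z-x^\star)$ and $F(x^\star,u)=g^\star(u-u^\star)$. Hence~\eqref{plant}, multiplied by $Q$, reads
\begin{equation}
\label{err}
Q\Delta x_k=\delta\,Q\big(J(u_k)-R\big)Q\tilde z_k+\delta\,\cC^\top(u_k-u^\star).
\end{equation}
Insert~\eqref{pid} and $u^\star=-K_I\xi^\star$ in the last term, leaving $J(u_k)$ as it is, and append~\eqref{integ} multiplied by $K_I$. With $w_k:=\operatorname{col}(\tilde x_k,\tilde\xi_k)$, this gives
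\begin{equation}
\label{key}
\underbrace{\begin{bmatrix}Q+\cC^\top K_D\cC&0\\0&K_I\end{bmatrix}}_{=:P}\Delta w_k
=\delta\underbrace{\begin{bmatrix}Q\big(J(u_k)-R_d\big)Q&-\cC^\top K_I\\K_I\cC&0\end{bmatrix}}_{=:A(u_k)}\bar w_k.
\end{equation}
Here $P>0$, and $A(u_k)$ is skew-symmetric apart from the term $-QR_dQ$. The inner product of~\eqref{key} with $w_{k+1}+w_k=2\bar w_k$ is therefore
\begin{equation}
\label{energy}
|w_{k+1}|_P^2-|w_k|_P^2=-2\delta\,\tilde z_k^\top QR_dQ\tilde z_k\le0.
\end{equation}
Thus $|w_k|_P\le|w_0|_P$ for all $k$, which proves (i). Under~\eqref{damp}, summing~\eqref{energy} gives $2\delta\alpha\sum_k|Q\tilde z_k|^2\le|w_0|_P^2$. Hence $\tilde z_k\to0$, which proves (ii).
\end{proof}

\section{Solvability of the Loop and Convergence of the State}
\label{sec4}

The statement of Proposition~\ref{main} leaves two further questions, and~\eqref{key} answers both. The first is whether solutions exist. The plant equation can be solved explicitly for a given $u_k$~\cite[Sec.~3]{MORetal}, but in closed loop $u_k$ depends on $x_{k+1}$. We use the standard device of freezing a coefficient and applying Brouwer's theorem: a continuous map of a closed ball of $\R^m$ into itself has a fixed point.

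\begin{proposition}
\label{exist}
For any $\delta>0$, $K_P>0$, $K_I>0$ and $K_D\ge0$, the loop~\eqref{loop} has a solution from every initial condition $(x_0,\xi_0)$.
\end{proposition}

\begin{proof}
It suffices to solve one step from an arbitrary $w_k$. For $v\in\R^m$, consider the linear equation in $w$
\[
P(w-w_k)=\tfrac\delta2A(v)(w+w_k).
\]
The matrix $P-\frac\delta2A(v)$ has positive definite symmetric part, so it is invertible. There is thus a unique solution $w(v)$, and it is continuous in $v$. The inner product with $w(v)+w_k$ gives $|w(v)|_P\le|w_k|_P$ for all $v$.

Let $\varphi(v)$ be the right-hand side of~\eqref{pid} evaluated with $w_{k+1}=w(v)$. Being an affine function of $w(v)$, it is continuous and takes all its values in some closed ball. By Brouwer's theorem, $\varphi(v)=v$ for some $v$ in that ball.

Set $u_k:=v$ and $w_{k+1}:=w(v)$, so that~\eqref{pid} and~\eqref{key} hold. The second row of~\eqref{key} gives~\eqref{integ}. The first row and~\eqref{pid} give~\eqref{err}, which is equivalent to~\eqref{plant}.
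\end{proof}

The second question is whether $x_k$ converges. Convergence of the midpoints alone does not imply this, since a sequence $\tilde x_k=(-1)^k\tilde x_0$ has $\tilde z_k=0$. The last line of the proof in~\cite{MORetal} refers to a limit of $x_k$ without showing that it exists. Comparing two consecutive steps settles the matter, and gives a DT counterpart of the exponential convergence in~\cite[Proposition 7]{ZONetal}.

\begin{proposition}
\label{conv}
In the setting of Proposition~\ref{main}, assume~\eqref{damp}.
\begin{enumerate}
\item[\textbf{(i)}] Every solution satisfies $x_k\to x^\star$.
\item[\textbf{(ii)}] If $g^\star$ has full column rank, then for each $\rho>0$ there is $\lambda\in(0,1)$ such that every solution with $|w_0|_P\le\rho$ satisfies $|w_{k+2}|_P\le\lambda|w_k|_P$ for all $k$. In particular, $(x^\star,\xi^\star)$ is globally asymptotically stable.
\end{enumerate}
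\end{proposition}

\begin{proof}
Let $|w_0|_P\le\rho$, and put $M:=Q+\cC^\top K_D\cC>0$ and $\epsilon_k:=|\tilde z_k|+|\tilde z_{k+1}|$. The constants in $O(\cdot)$ below depend only on $\rho$ and the data of the loop. By~\eqref{energy} and~\eqref{pid}, $u_k=O(1)$, so $J(u_k)=O(1)$. The definition of the midpoints and~\eqref{integ} give
\begin{align*}
\Delta x_k&=2\tilde x_{k+1}-2\tilde z_k, & \bar\xi_k&=\xi_{k+1}-\tfrac\delta2\cC\tilde z_k,\\
\Delta x_{k+1}&=-2\tilde x_{k+1}+2\tilde z_{k+1}, & \bar\xi_{k+1}&=\xi_{k+1}+\tfrac\delta2\cC\tilde z_{k+1}.
\end{align*}
The first row of~\eqref{key}, at steps $k$ and $k+1$ respectively, therefore yields
\begin{align*}
2M\tilde x_{k+1}+\delta\,\cC^\top K_I\tilde\xi_{k+1}&=O(\epsilon_k),\\
-2M\tilde x_{k+1}+\delta\,\cC^\top K_I\tilde\xi_{k+1}&=O(\epsilon_k).
\end{align*}
Subtracting gives $\tilde x_{k+1}=O(\epsilon_k)$. Since $\epsilon_k\to0$ by Proposition~\ref{main}, claim (i) follows.

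Adding gives $\cC^\top K_I\tilde\xi_{k+1}=O(\epsilon_k)$. Under the rank condition $\cC^\top K_I=Qg^\star K_I$ is injective, so $w_{k+1}=O(\epsilon_k)$. By~\eqref{energy} and~\eqref{damp}, $\epsilon_k^2=O(|w_k|_P^2-|w_{k+2}|_P^2)$. Hence, for some $c>0$ depending only on $\rho$ and the data,
\[
|w_{k+2}|_P^2\le|w_{k+1}|_P^2\le c\,\big(|w_k|_P^2-|w_{k+2}|_P^2\big).
\]
This is (ii), with $\lambda^2=c/(1+c)$.
\end{proof}

\begin{remark}
The rank condition in (ii) is necessary. If $g^\star v=0$, then $(x^\star,\xi^\star+K_I^{-1}v)$ is also an equilibrium of~\eqref{loop}, with input $u^\star-v$.
\end{remark}

\section{Application to the Buck-Boost Converter}
\label{sec5}

The converter of~\cite[Sec.~6]{MORetal} has state $x=\operatorname{col}(\phi,q)$, positive parameters $L$, $C$, $r$, $V_{\rm in}$, and dynamics
\[
\dot\phi=(u-1)\frac qC+uV_{\rm in},\qquad \dot q=(1-u)\frac\phi L-\frac q{rC}.
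\]
Here $Q=\operatorname{diag}(1/L,1/C)$ and $R=\operatorname{diag}(0,1/r)$. At an assignable equilibrium with voltage $v^\star=q^\star/C\ge0$,
\[
g^\star=\operatorname{col}\big(V_{\rm in}+v^\star,\,-\phi^\star/L\big)\ne0,\qquad
\det R_d=K_P(V_{\rm in}+v^\star)^2/r>0.
\]
Both~\eqref{damp} and the rank condition hold. The DT loop is thus globally asymptotically stable for all $\delta>0$, $K_P>0$, $K_I>0$ and $K_D\ge0$.

Solutions need not be unique, as the following values, chosen only for easy checking, show. Take $L=C=r=V_{\rm in}=1$, $x^\star=(2,1)$, $u^\star=\frac12$, $K_P=K_I=1$, $K_D=0$ and $\delta=2$. From $x_0=(-\frac32,-3)$ and $\xi_0=-1$, the first step of~\eqref{loop} reduces to
\[
z_0-x_0=F(z_0,u_0),\qquad u_0=1-2\cC\tilde z_0,\qquad \cC=\begin{bmatrix}2&-2\end{bmatrix}.
\]
These equations are satisfied by each of
\[
(u_0,z_0)=\big(-1,(\tfrac16,-\tfrac43)\big),\qquad \big(1,(-\tfrac12,-\tfrac32)\big),\qquad \big(3,(-\tfrac12,-1)\big).
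\]
The loop therefore does not always define a single-valued update map. Propositions~\ref{main} and~\ref{conv} hold whichever solution is selected at each step.

\section{Concluding Remarks and Future Research}
\label{sec6}

The stability theorem of~\cite{MORetal} follows from the closed-loop equation~\eqref{key} by one inner product. The separate passivity properties of the DT converter and the DT PID remain useful for other interconnections, but this theorem does not need them.

The argument relies on the plant and the controller sharing the same midpoint. It does not cover the CT converter driven through a zero-order hold, whose samples obey~\eqref{plant} only approximately, or saturation of the duty ratio. Both can be written as perturbations of~\eqref{key}, and it would be useful to know how large a perturbation the two-step contraction of Proposition~\ref{conv} can absorb.

\end{document}
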